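# Deciding regular games on bipartite arenas: the golden ratio is the SETH-optimal base for Rabin games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular games are infinite games on finite graphs in which the winner depends on the set of positions visited infinitely often. Liang, Khoussainov, and Xiao decide these games on bipartite arenas with $n$ positions in time $2^n$ times a polynomial in the input size. We lower the base of this bound for the same class of arenas.

Rabin and Streett games with $m$ edges and $k$ pairs are decided deterministically in time $O(\varphi^n n^3(m+k))$, where $\varphi=(1+\sqrt5)/2<1.619$. Under the Strong Exponential Time Hypothesis (SETH) no smaller base is possible, even when $k\le n^2$. For each $\delta>0$ there is also an $\varepsilon>0$ such that coloured Muller games with at most $(1-\delta)n$ colours are decided in time $O((2-\varepsilon)^n)$. Some restriction on the colours is necessary: for Muller games given by a table, a deterministic algorithm may have to read $2^n/n$ entries.

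**Keywords.** Regular games, Rabin games, coloured Muller games, exact exponential algorithms, SETH.

## 1. Introduction

A reactive system and its environment can be modelled as two players who move a token through a finite graph forever. Verification and synthesis questions then ask who wins. Most algorithms for the classical winning conditions take time factorial in the number of colours or pairs. Liang, Khoussainov, and Xiao [11] replaced the factorial by $2^n$, where $n$ is the number of positions, using dynamic programming over all subarenas. This paper asks whether the base $2$ is the right one.

We first fix the definitions. We then state the results and compare them with earlier algorithms, class by class.

### 1.1. Arenas, winning conditions, and attractors

We work in the setting of [11].

**Definition 1.1.** An **arena** $\mathcal A=(V_0,V_1,E)$ is a finite directed graph on a disjoint union $V=V_0\cup V_1$ of **positions**, in which every position has a successor and every edge has one end in each of $V_0$ and $V_1$. If the last requirement is dropped, we speak of a **general arena**.

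We write $n=|V|$ and $m=|E|$. The set of successors of $v$ is $E(v)$, and $E(V_0)$ is the set of all successors of positions in $V_0$. Player $\sigma$ chooses the next position whenever the token is in $V_\sigma$, and the opponent is Player $\bar\sigma$. The resulting infinite path $\rho$ is a **play**, and $\mathsf{Inf}(\rho)$ is the set of positions that it visits infinitely often.

**Definition 1.2.** The following are the **regular games**.

1. A **coloured Muller game** has a colouring $c:V\to C$ and a partition $(\mathcal F_0,\mathcal F_1)$ of $2^C$. Player $\sigma$ wins $\rho$ if $c(\mathsf{Inf}(\rho))\in\mathcal F_\sigma$. In a **Muller game** each position is its own colour.
2. A **McNaughton game** has a set $W\subseteq V$ and a partition $(\mathcal F_0,\mathcal F_1)$ of $2^W$. Player $\sigma$ wins $\rho$ if $\mathsf{Inf}(\rho)\cap W\in\mathcal F_\sigma$.
3. A **Rabin game** has $k$ pairs $(U_i,D_i)$ of subsets of $V$. Player 0 wins $\rho$ if, for some $i$, the set $\mathsf{Inf}(\rho)$ meets $U_i$ and avoids $D_i$. In a **Streett game** this is the objective of Player 1.
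4. A **KL game** has $k$ pairs $(u_i,S_i)$ with $u_i\in V$ and $S_i\subseteq V$. It is the Rabin game with pairs $(\{u_i\},V\setminus S_i)$.

Sets are written as bit vectors, and $|\mathcal G|$ is the size of the game $\mathcal G$. Regular games are determined. To **decide** $\mathcal G$ is to compute the winning regions $Win_0(\mathcal G)$ and $Win_1(\mathcal G)$. In a Rabin game, also on a general arena, Player 0 has one memoryless strategy that wins from all of $Win_0(\mathcal G)$ [18].

A set $S\subseteq V$ determines a **subarena** $\mathcal A(S)$, and a subgame $\mathcal G(S)$, if each position of $S$ has a successor in $S$. For $Y\subseteq S$, the **attractor** $Attr_\sigma(Y,\mathcal A(S))$ is the least $X$ with $Y\subseteq X\subseteq S$ that contains every $v\in S\cap V_\sigma$ with $E(v)\cap X\ne\emptyset$ and every $v\in S\cap V_{\bar\sigma}$ with $E(v)\cap S\subseteq X$. Its complement in $S$ determines a subarena.

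### 1.2. The new bounds compared with known algorithms

**1: Rabin, Streett, and KL games.** Deciding Rabin games is NP-complete [5]. Piterman and Pnueli obtained time $O(mn^{k+1}kk!)$ [17]. Majumdar, Sağlam, and Thejaswini improved this to $\tilde O(mn(k!)^{1+o(1)})$ [13]. Hausmann, Jurdziński, and Piterman extended the underlying universal-tree method to Streett strategies and Emerson–Lei games [8]. The Exponential Time Hypothesis excludes time $2^{o(k\log k)}n^{O(1)}$ [2, 3]. In terms of $n$, the best bound known to us is still that of [11].

| Best known in terms of $n$ (time, space) | This paper (time, space) |
|---|---|
| $O((kn+2^nm)n)$, $O(\lvert\mathcal G\rvert+2^nn)$ [11] | $O(\varphi^nn^3(m+k))$, $O(\lvert\mathcal G\rvert+\varphi^nn)$, Theorem 3.3 |

We note four points.

1. The base is optimal under SETH. For no $\beta<\varphi$ can these games be decided in time $O(\beta^n)$, even when $k\le n^2$ (Theorem 4.3).
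2. The new time bound is exponentially smaller than those of both [11] and [13] when $n/\log_2n\le k\le1.23^n$. For small $k$ the bound of [13] is better, and for $k\ge(2/\varphi)^n$ the bound of [11] is better.
3. For Rabin games, $\varphi^n$ can be replaced by $2^{|V_1|}$. This is $2^{n/2}$ when the players own equally many positions.
4. The algorithm also works on general arenas (Theorem 3.2), but the estimates $\varphi^n$ and $2^{|V_1|}$ need bipartiteness.

The closest techniques are the dynamic programming of [11] and Rabin's recursion, as reconstructed and memoized by Di Stasio and Vardi [4]. From both we take the step of forbidding one position and consulting a smaller instance. The subproblems of [4] involve two sets, one of forbidden states and one of target states. Our main observation is that a canonical target set can be attached to each set of positions that Player 0 is allowed to move to. One small set then suffices as the table index. These target sets are analogous to the autarkies of Monien and Speckenmeyer [16]. The lower bound uses the ideal soliton distribution from Luby's LT codes [12].

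**2: Coloured Muller and McNaughton games.** The algorithms in [2, 8] depend at least factorially on $|C|$, while [11] gives time $O(2^n|C|m)$. We analyse the classical recursion of McNaughton and Zielonka [14, 18] with memoization. It is known to visit $\Omega(2^{n/6})$ distinct subgames on some parity games [1]. Our contribution is an upper bound on the number of subgames.

| Best known in terms of $n$ (time) | This paper (time), Theorem 3.8 |
|---|---|
| Coloured Muller: $O(2^n\lvert C\rvert m)$ [11] | $O(2^{\lvert C\rvert}3^{\min(\lvert V_0\rvert,\lvert V_1\rvert)}\lvert C\rvert m)$, and $O((2-\varepsilon)^n)$ if $\lvert C\rvert\le(1-\delta)n$ |
| McNaughton: $O(2^n\lvert W\rvert m)$ [11] | $O((2-\varepsilon)^n)$ if $\lvert W\rvert\le(1-\delta)n$ |

Here $\varepsilon>0$ depends only on $\delta>0$, and the value from our proof is very small. For $|C|=o(n)$ the first bound gives $O(1.733^n)$. The parameter $\min(|V_0|,|V_1|)$ was studied for parity games by Mnich, Röglin, and Rösner [15].

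**3: Muller games.** Here $|C|=n$, and we do not improve on [11]. Proposition 4.4 shows that deterministic algorithms cannot lower the base when the winning condition is given as a table, even with random access to it.

## 2. The notion of safe set and characterization of winning regions

This section defines safe sets and shows that there is always a largest one. We then express the winning region of Player 0 through these sets. Here and in Section 3.1, $\mathcal G$ is a Rabin game on a general arena.

Call $X\subseteq V$ **bad** if $X\cap U_i\ne\emptyset$ implies $X\cap D_i\neq\emptyset$ for every $i$. Player 1 wins $\rho$ exactly when $\mathsf{Inf}(\rho)$ is bad. A union of bad sets is bad.

A **cycle** is a closed walk of positive length, with repetitions allowed. It is bad if its set of positions is bad. For a subgraph $H$ of $\mathcal A$, let $Bad(H)$ be the set of positions on bad cycles of $H$. We write $H[X]$ for the subgraph induced by $X$. The first lemma is the standard emptiness test for Streett conditions [6].

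**Lemma 2.1.** *The set $Bad(H)$ can be computed in time $O(n(m+kn))$.*

*Proof.* Work in rounds. In each round, compute the strongly connected components and delete the positions that lie on no cycle. Also delete $X\cap U_i$ for each component $X$ and each $i$ with $X\cap D_i=\emptyset$.

A bad cycle lies inside one component, so it never loses a position. When a round deletes nothing, every remaining component is the set of positions of a bad cycle. There are at most $n+1$ rounds, each of cost $O(m+kn)$. ∎

For $M\subseteq E(V_0)$, let $\mathcal A_M$ be the graph on $V$ that keeps all edges leaving $V_1$ and those edges leaving $V_0$ that end in $M$. This graph may have dead ends. For $T\subseteq V$, put
$$Pre(T)=\{b\in V_0: E(b)\cap T\ne\emptyset\}.$$
A **selector** for $T$ is a map $g:Pre(T)\to T$ with $g(b)\in E(b)$ for all $b$. An edge $(b,a)$ **obeys** $g$ if $b\notin Pre(T)$ or $a=g(b)$. A walk obeys $g$ if all its edges do.

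**Definition 2.2.** A set $T\subseteq M$ is **$M$-safe** if it has a selector $g$ such that no bad cycle of $\mathcal A_M$ that obeys $g$ visits $T$. We call $g$ a **witness**.

The empty set is $M$-safe. Shrinking $M$ only removes edges, so
$$T\text{ is }M\text{-safe and }T\subseteq M'\subseteq M\quad\Longrightarrow\quad T\text{ is }M'\text{-safe}.\tag{1}$$
For an $M$-safe set $T$, define
$$K(M,T)=Bad\big(\mathcal A_M[V\setminus(T\cup Pre(T))]\big).$$

**Lemma 2.3 (Extension Lemma).** *Let $T$ be $M$-safe and let $K=K(M,T)$. Suppose that $T'\subseteq M$ has a selector $g'$ such that no bad cycle of $\mathcal A_M[K]$ that obeys $g'$ visits $T'$. Then $T\cup T'$ is $M$-safe.*

*Proof.* Let $g$ be a witness for $T$. Define a selector for $T\cup T'$ by using $g$ on $Pre(T)$ and $g'$ on $Pre(T')\setminus Pre(T)$.

Consider a bad cycle of $\mathcal A_M$ that obeys this selector. It obeys $g$, so it avoids $T$. It also avoids $Pre(T)$, since $g$ leads from there into $T$. Hence it lies in $K$ and obeys $g'$, and therefore it avoids $T'$. ∎

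Two consequences follow. First, $M\setminus K(M,T)$ is an $M$-safe superset of $T$. Second, a union of $M$-safe sets is $M$-safe. Thus there is a largest $M$-safe set, which we denote by $Safe(M)$.

Let $Reg(M)$ be the set of positions from which no path of $\mathcal A_M$, possibly of length zero, leads to
$$(V_0\setminus Pre(M))\cup Bad(\mathcal A[V_1]).$$
The second set in this union is empty when the arena is bipartite.

**Lemma 2.4.** *The region $Win_0(\mathcal G)$ is the union of the sets $Reg(M)$ over all $M\subseteq E(V_0)$ with $|M|\le|V_0|$ and $Safe(M)=M$.*

*Proof.* Suppose that $M$ is $M$-safe with witness $g$, and let the play start in $Reg(M)$. Player 0 follows $g$. This is always possible, because every position of $V_0$ reachable in $\mathcal A_M$ belongs to $Pre(M)$.

The set $\mathsf{Inf}(\rho)$ is the set of positions of a reachable cycle of $\mathcal A_M$ that obeys $g$. If this cycle meets $V_0$, then it visits $M$ and so is not bad. If it lies in $V_1$, it is not bad by the definition of $Reg(M)$. Hence $Reg(M)\subseteq Win_0(\mathcal G)$.

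Conversely, let $f$ be a memoryless strategy that wins from all of $Y=Win_0(\mathcal G)$. Put $M=f(Y\cap V_0)$, so that $M\subseteq Y$ and $|M|\le|V_0|$. A position of Player 0 with a successor in $Y$ belongs to $Y$. Therefore $Pre(M)=Y\cap V_0$, and $f$ is a selector for $M$.

No edge of $\mathcal A_M$ leaves $Y$. A bad cycle that obeys $f$ and meets $Y$ would give a play from $Y$ that follows $f$ and is lost by Player 0. There is no such play, so $M$ is $M$-safe and $Y\cap Bad(\mathcal A[V_1])=\emptyset$. It follows that $Y\subseteq Reg(M)$. ∎

## 3. Dynamic programming algorithms

Sections 3.1 and 3.2 compute the sets $Safe(M)$ and derive the bound $\varphi^n$. Sections 3.3–3.5 treat coloured Muller games. All tables are binary tries indexed by bit vectors, so one access costs $O(n)$.

### 3.1. Algorithm 1 for Rabin games

Algorithm 1, shown in Figure 1, handles the sets $M$ in order of size. For each $M$ it enlarges an $M$-safe set $T$ until no enlargement is found. The function Peel consults the table only at subsets of $M\setminus\{a\}$.

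```
Function Peel(M, T, K, a)
    Z ← K \ {a}
    loop
        T_Z ← Table[T ∪ (M ∩ Z)]
        if some v ∈ Z \ Pre(T_Z) has an edge of A_M into K \ Z
            then remove one such v from Z
            else return T_Z

Input:  a Rabin game G
Output: Win_0(G), Win_1(G)
for each M ⊆ E(V_0) with |M| ≤ |V_0|, in order of size do
    T ← ∅
    loop
        K ← K(M, T)
        if M \ K ≠ T then T ← M \ K
        else if Peel(M, T, K, a) ≠ T for some a ∈ M \ T
            then T ← Peel(M, T, K, a)
        else exit the loop
    Table[M] ← T
Y ← the union of Reg(M) over all M with Table[M] = M
return (Y, V \ Y)
```
*Figure 1. Algorithm 1 for Rabin games.*

**Lemma 3.1 (Peeling Lemma).** *Assume that the table holds $Safe(M')$ for every $M'\subsetneq M$. Let $T$ be $M$-safe, let $K=K(M,T)$, and suppose that $M\setminus K=T$. Then:*

1. *For every $a\in M\setminus T$, the call $\mathrm{Peel}(M,T,K,a)$ returns an $M$-safe superset of $T$.*
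2. *If $T\ne Safe(M)$, then for some $a\in M\setminus T$ this superset is proper.*

*Proof.* The hypothesis gives $T\cap K=\emptyset$ and $M\cap K=M\setminus T$.

*Part 1.* Let $Z$ be the final value in the call, and put $M'=T\cup(M\cap Z)$. The returned set is $T_Z=Safe(M')$. It contains $T$ by (1), and $T_Z\cap K\subseteq Z$. Let $g'$ witness that $T_Z$ is $M'$-safe.

Consider an edge $(v,u)$ of $\mathcal A_M[K]$ that obeys $g'$ and has $v\in Z$. If $v\in Pre(T_Z)$, then $u\in T_Z\cap K\subseteq Z$. Otherwise $u\in Z$, because the loop has stopped.

Hence a cycle of $\mathcal A_M[K]$ that obeys $g'$ and visits $T_Z$ stays in $Z$. Its edges leaving $V_0$ end in $M\cap Z$, so it is a cycle of $\mathcal A_{M'}$. By the choice of $g'$ it is not bad. Lemma 2.3 now shows that $T_Z$ is $M$-safe.

*Part 2.* Let $T^*=Safe(M)\supsetneq T$, with witness $g^*$. Let $\Gamma$ be the graph on $K$ formed by the edges of $\mathcal A_M[K]$ that obey $g^*$. No bad cycle of $\Gamma$ visits $T^*$.

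If $b\in K\cap Pre(T^*)$, then $b\notin Pre(T)$, and so $g^*(b)\in T^*\setminus T\subseteq K$. Thus $(b,g^*(b))$ is an edge of $\Gamma$.

We claim that there are $t\in T^*\setminus T$ and $a\in M\setminus T$ such that $a$ is not reachable from $t$ in $\Gamma$. Suppose not. Then $T^*\setminus T$ lies in one strongly connected component $S$ of $\Gamma$, and all of $M\setminus T$ is reachable from $S$.

Take $v\in S$. By the definition of $K$, some bad cycle $\pi$ of $\mathcal A_M[K]$ passes through $v$. We show that $\pi$ lies in $S$.

- Suppose that $\pi$ avoids $Pre(T^*)$. Then it is a cycle of $\Gamma$ through $v$, so it lies in $S$.
- Suppose that $\pi$ meets $Pre(T^*)$, and let $u$ be on $\pi$. Follow $\pi$ forwards from $u$ to the first position in $Pre(T^*)$, and then apply $g^*$. This is a path of $\Gamma$ from $u$ into $S$. Next, follow $\pi$ backwards from $u$ to the most recent edge leaving $V_0$. The head of that edge lies in $M\cap K=M\setminus T$. All later edges up to $u$ leave $V_1$ and so belong to $\Gamma$. Thus $u$ is also reachable from $S$, and $u\in S$.

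So $S$ is a union of bad sets and is itself bad. Each $v\in S$ has a successor in $\Gamma[S]$, namely $g^*(v)$ or its successor on $\pi$. Hence some cycle of $\Gamma$ has $S$ as its set of positions. This is a bad cycle that visits $T^*$, a contradiction. The claim follows.

Fix such $t$ and $a$. Let $R$ be the set of positions reachable from $t$ in $\Gamma$, and put $T'=R\cap T^*$. Then $t\in T'$ and $a\notin R$. The selector $g^*$ maps $R\cap Pre(T^*)$ into $T'$, so
$$R\cap Pre(T')=R\cap Pre(T^*).\tag{2}$$

Choose a selector $g'$ for $T'$ that agrees with $g^*$ on this set. By (2), every edge of $\mathcal A_M[K]$ that starts in $R$ and obeys $g'$ belongs to $\Gamma$, and hence ends in $R$. A cycle of $\mathcal A_M[K]$ that obeys $g'$ and visits $T'$ is therefore a cycle of $\Gamma$ that visits $T^*$, so it is not bad. By Lemma 2.3, $T\cup T'$ is $M$-safe.

Finally, we show that $R\subseteq Z$ throughout $\mathrm{Peel}(M,T,K,a)$. This is true at the start. Whenever it is true, we have $T\cup T'\subseteq T\cup(M\cap Z)$, so (1) gives $T'\subseteq T_Z$. By (2), a position $v\in R\setminus Pre(T_Z)$ then lies outside $Pre(T^*)$. All its edges in $\mathcal A_M[K]$ belong to $\Gamma$ and end in $R\subseteq Z$, so $v$ is not removed.

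The returned set therefore contains $T'$. In particular it contains $t\notin T$. ∎

**Theorem 3.2.** *Algorithm 1 decides a Rabin game on a general arena in time $O(Bn^3(m+k))$ and space $O(|\mathcal G|+Bn)$, where*
$$B=\sum_{j\le|V_0|}\binom{|E(V_0)|}{j}.$$

*Proof.* We show by induction on $|M|$ that the table receives $Safe(M)$. By Lemma 2.3 and part 1 of Lemma 3.1, every update strictly enlarges $T$ and keeps it $M$-safe. By part 2 of Lemma 3.1, the loop stops only when $T=Safe(M)$. The output is then correct by Lemma 2.4.

There are $B$ sets $M$, and the loop runs at most $n+1$ times for each. One iteration computes $K$ in time $O(n(m+kn))$ and makes $O(n)$ calls to Peel. Each call has at most $n$ steps of cost $O(m)$. The time for one $M$ is therefore $O(n^3(m+k))$, which also covers the computation of $Reg(M)$. The table takes space $O(Bn)$. ∎

### 3.2. Applications to Rabin, Streett, and KL games on bipartite arenas

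From now on all arenas are bipartite.

**Theorem 3.3.** *Rabin, Streett, and KL games with $k$ pairs on bipartite arenas can be decided in time $O(\varphi^nn^3(m+k))$ and space $O(|\mathcal G|+\varphi^nn)$. The factor $\varphi^n$ may be replaced by $2^{|V_1|}$ for Rabin and KL games, and by $2^{|V_0|}$ for Streett games.*

*Proof.* We have $E(V_0)\subseteq V_1$, so $B\le2^{|V_1|}$. Since $1+\varphi^{-1}=\varphi$, we also have
$$B\le\sum_{j\ge0}\binom{|V_1|}{j}\varphi^{|V_0|-j}=\varphi^{|V_0|}(1+\varphi^{-1})^{|V_1|}=\varphi^n.$$
Now apply Theorem 3.2. KL games are Rabin games, and a Streett game becomes a Rabin game when the players are exchanged. ∎

### 3.3. Algorithm 2 for coloured Muller games

We use the classical recursion [14, 18] in the following form, which is proved in [11, Section 2].

**Lemma 3.4.** *Let $S$ determine a nonempty subarena, and let $c(S)\in\mathcal F_\sigma$. For $x\in c(S)$, put $S_x=S\setminus Attr_\sigma(c^{-1}(x)\cap S,\mathcal A(S))$.*

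1. *If $Win_{\bar\sigma}(\mathcal G(S_x))=\emptyset$ for every $x$, then $Win_\sigma(\mathcal G(S))=S$.*
2. *If $Y=Win_{\bar\sigma}(\mathcal G(S_x))\ne\emptyset$ for some $x$, then $Win_\sigma(\mathcal G(S))=Win_\sigma(\mathcal G(S\setminus Attr_{\bar\sigma}(Y,\mathcal A(S))))$.*

Algorithm 2 runs this recursion from $S=V$. It stores each answer in a table and never solves a set twice. Apart from recursive calls, one set costs $O(|C|m)$ time. It remains to count the sets that occur.

**Definition 3.5.** A set $S\subseteq V$ is **admissible** if $V\setminus S$ is a disjoint union $L_0\cup L_1$ such that, for each $\sigma$ and each $v\in V_\sigma$,
$$v\in S\iff c(v)\in c(S)\ \text{ and }\ E(v)\cap S\ne\emptyset\ \text{ and }\ E(v)\cap L_\sigma=\emptyset.\tag{3}$$

**Lemma 3.6.** *Every set on which Algorithm 2 is called is admissible.*

*Proof.* The set $V$ is admissible. A recursive call passes from an admissible set $S$ to $S\setminus X$, where $X=Attr_\tau(Y,\mathcal A(S))$ for some player $\tau$. We add $X$ to $L_\tau$ and verify (3).

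A position of $S\setminus X$ has a successor in $S\setminus X$. If it belongs to Player $\tau$, it has no successor in $X$. So it satisfies all three conditions. A position outside $S$ failed one of the conditions before, and it still fails that condition.

Now let $v\in X$. If $Y$ is a colour class of $S$ and $v\in Y$, then the colour of $v$ has disappeared.

In every other case, either $v\in V_\tau$ and $v$ has a successor in $X$, or $v\in V_{\bar\tau}$ and $E(v)\cap S\subseteq X$. For $v\in X\setminus Y$ this is the definition of the attractor. For $v\in Y=Win_\tau(\mathcal G(S_x))$ it holds because $Y$ is a winning region in $\mathcal G(S_x)$ and Player $\bar\tau$ has no edge from $S_x$ to $S\setminus S_x$. So $v$ fails the third or the second condition. ∎

### 3.4. Counting Lemma

The proof below uses Harris's inequality [7]. It says that, for a uniformly random subset of a finite set, the probability of an intersection of increasing events is at least the product of their probabilities.

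**Lemma 3.7 (Counting Lemma).** *Consider a coloured bipartite arena.*

1. *There are at most $2^{|C|}3^{\min(|V_0|,|V_1|)}$ admissible sets.*
2. *For each $\delta\in(0,1)$ there is an $\varepsilon>0$, depending only on $\delta$, such that there are at most $(2-\varepsilon)^n$ admissible sets if $|C|\le(1-\delta)n$.*

*Proof.* *Part 1.* Fix $\sigma$. All successors of positions in $V_{\bar\sigma}$ lie in $V_\sigma$. By (3), $S$ is therefore determined by $c(S)$ and the restriction of the partition $(S,L_0,L_1)$ to $V_\sigma$.

*Part 2.* Put $\gamma=\delta/10$ and $\eta=4^{-1/\gamma}/8$. Choose an integer $\Delta\ge2$ so large that
$$\kappa=\frac{\eta\gamma^2}{4\Delta^2}\quad\text{satisfies}\quad2^{-\Delta/2}\le\kappa/2.$$
By pairing positions inside colour classes, fix at least $(n-|C|)/2\ge\delta n/2$ disjoint ordered pairs $(v,v')$ with $c(v)=c(v')$. For $w\in V$, let $e_w$ consist of $w$ and all its predecessors. For $F\subseteq V$, put $X_F=\bigcup_{w\in F}e_w$.

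*Step 1: assigning a set $F$ to each admissible $S$.* Start with $F=\emptyset$. While some $w$ has $e_w\cap S=\emptyset$ and $|e_w\setminus X_F|\ge\Delta$, add one such $w$ to $F$. At the end, $S\cap X_F=\emptyset$ and $|X_F|\ge\Delta|F|$.

Call $w$ **light** if $|e_w\setminus X_F|<\Delta$. This notion depends only on $F$. Each fixed pair $(v,v')$ satisfies:

- (a) If $v\in S$, then $E(v)\cap S\ne\emptyset$.
- (b) If $v\notin S$, $v'\in S$, and $E(v)\cap S\ne\emptyset$, then $e_w\cap S=\emptyset$ for some light $w\in E(v)$.

Property (a) is part of (3). For (b), let $v\in V_\sigma$. By (3), $v$ has a successor $w\in L_\sigma$. All predecessors of $w$ lie in $V_\sigma$, so (3) puts them outside $S$. Hence $e_w\cap S=\emptyset$, and $w$ is light because the construction of $F$ has stopped.

*Step 2: counting the sets assigned to one $F$.* We claim that there are at most
$$2^{\,n-|X_F|/2}\,e^{-\kappa n}\tag{4}$$
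of them. If $|X_F|>\gamma n/2$, this follows from the trivial bound $2^{n-|X_F|}$, because $\kappa\le(\gamma\ln2)/4$.

Assume that $|X_F|\le\gamma n/2$, and let $S$ be a uniformly random subset of $V\setminus X_F$. It suffices to show that (a) and (b) hold for all pairs with probability at most $e^{-\kappa n}$. We reveal $S$ in rounds. Let $Y$ be the set of positions whose membership is known. Initially $Y=X_F$, and we start a new round whenever $|Y|\le\gamma n$.

At the start of a round, put $r_w=|e_w\setminus Y|$. For $v\notin Y$, let $d(v)$ be the number of light successors of $v$, and let $\mu(v)$ be the sum of $2^{1-r_w}$ over these successors. Then
$$\sum_{v\notin Y}d(v)\le\Delta n,\qquad\sum_{v\notin Y}\mu(v)\le\sum_wr_w2^{1-r_w}\le n.$$

For this round, exclude a pair $(v,v')$ if any of the following holds:

- the pair meets $Y$;
- $d(v)>\Delta/\gamma$;
- $\mu(v)>1/\gamma$;
- $e_w\setminus Y=\{v\}$ for some $w\in E(v)$.

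Each condition excludes at most $\gamma n$ pairs. For the last one, note that $w\ne v$ forces $w\in Y$, and that $w$ determines $v$. Since $4\gamma n<\delta n/2$, some pair $(v,v')$ remains.

If possible, choose a successor $s$ of $v$ that is not already known to lie outside $S$. Reveal $v$, $v'$, $s$, and all of $e_w$ for every light $w\in E(v)$. This adds at most $3+\Delta^2/\gamma\le2\Delta^2/\gamma$ positions to $Y$.

If no such $s$ exists, the event $v\in S$ violates (a) and has probability $1/2$. Otherwise, (b) is violated when $v\notin S$, $v'\in S$, $s\in S$, and $S$ meets $e_w\setminus(Y\cup\{v\})$ for every light $w\in E(v)$. The first of these events is independent of the others, and the others are increasing. Every $r_w$ involved is at least $2$, and $1-x\ge4^{-x}$ for $0\le x\le1/2$. By Harris's inequality, the probability given the earlier rounds is at least
$$\frac18\prod_{\text{light }w\in E(v)}(1-2^{1-r_w})\ge\frac18\,4^{-\mu(v)}\ge\eta.$$

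There are always at least $\gamma^2n/(4\Delta^2)$ rounds. So the probability that no round reveals a violation is at most $e^{-\kappa n}$. This proves (4).

*Step 3: summing over $F$.* Every assigned $F$ has $|X_F|\ge\Delta|F|$. The number of admissible sets is therefore at most
$$2^ne^{-\kappa n}\sum_{F\subseteq V}2^{-\Delta|F|/2}=2^ne^{-\kappa n}(1+2^{-\Delta/2})^n\le(2e^{-\kappa/2})^n.\qquad∎$$

### 3.5. Applications to coloured Muller and McNaughton games

**Theorem 3.8.** *The following hold on bipartite arenas.*

1. *Coloured Muller games can be decided in time $O(2^{|C|}3^{\min(|V_0|,|V_1|)}|C|m)$.*
2. *For each $\delta>0$ there is an $\varepsilon>0$ such that coloured Muller games with $|C|\le(1-\delta)n$, and McNaughton games with $|W|\le(1-\delta)n$, can be decided in time and space $O((2-\varepsilon)^n)$.*

*Proof.* Store the winning condition in a trie, in time $O(|C|2^{|C|})$, and run Algorithm 2. Lemmas 3.6 and 3.7 bound the number of sets that are solved. In part 2, a smaller $\varepsilon$ absorbs the preprocessing and the polynomial factors.

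A McNaughton game is a coloured Muller game with one colour for each position of $W$ and one for $V\setminus W$. For large $n$ we have $|W|+1\le(1-\delta/2)n$, so the same argument applies. ∎

## 4. Lower bounds

We now show that the base in Theorem 3.3 cannot be lowered under SETH. The reduction needs a gadget in which Player 0 has almost $B$ possible choices of the set $M$, all of the same size. Section 4.1 builds the gadget, and Section 4.2 gives the reduction. Section 4.3 treats Muller games.

### 4.1. Triangularity Lemma

Consider a graph whose edges go from a set $P$ to a disjoint set $Q$. Write $Pre(a)\subseteq P$ for the set of predecessors of $a\in Q$.

**Definition 4.1.** A set $A\subseteq Q$ is **triangular** if there are a bijection $f:P\to A$ and a linear order on $P$ such that each $b\in P$ is the greatest element of $Pre(f(b))$. The order may depend on $A$.

**Lemma 4.2 (Triangularity Lemma).** *Let $\ell\ge2$ be an integer, $p=\ell^2$, and $q=\lfloor\varphi^2p\rfloor$. Some graph with $|P|=p$ and $|Q|=q$ has at least*
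$$\frac{\varphi^{p+q}}{(q+1)(ep)^{2\ell}}$$
*triangular sets.*

*Proof.* Choose the sets $Pre(a)$ independently from the ideal soliton distribution [12]. A random set $N$ from this distribution has size $1$ with probability $1/p$, and size $d\in\{2,\dots,p\}$ with probability $1/(d(d-1))$. Given its size, it is uniform.

Thus a given singleton has probability $p^{-2}$. A given set of size $d\ge2$ has probability
$$\frac{(d-2)!\,(p-d)!}{p!}=\frac1p\int_0^1x^{d-2}(1-x)^{p-d}\,dx.$$
Let $b,b'$ be distinct elements of a set $Y\subseteq P$. Summing over all values of $N\setminus Y$ with the binomial theorem gives
$$\Pr[N\cap Y=\{b,b'\}]=\frac1p\int_0^1(1-x)^{|Y|-2}\,dx=\frac1{p(|Y|-1)}.\tag{5}$$

Fix $A\subseteq Q$ of size $p$. Take an ordered partition $(P_1,\dots,P_\ell)$ of $P$ into blocks of size $\ell$, and a bijection $f:P\to A$. We say that this choice **fits** if:

- for $b\in P_1$, we have $Pre(f(b))=\{b\}$;
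- for $b\in P_j$ with $j\ge2$, the set $Pre(f(b))$ meets $P_{j-1}$, and its intersection with $P_j\cup\dots\cup P_\ell$ is $\{b\}$.

If some choice fits, then $A$ is triangular: order $P$ block by block.

At most one choice fits. Indeed, $f(P_j)$ must be the set of those $a\in A$ that have exactly one predecessor outside $P_1\cup\dots\cup P_{j-1}$, and that predecessor is $f^{-1}(a)$. This determines the partition and $f$ by induction on $j$.

Next we bound the probability of the condition for one $b\in P_j$ with $j\ge2$. Order $P_{j-1}$ arbitrarily, and split the event according to the last element $b'$ of $Pre(f(b))\cap P_{j-1}$. This gives $\ell$ disjoint events of the form (5), each with $|Y|\le\ell(\ell-j+2)$. The probability is therefore at least $1/(p(\ell-j+2))$.

By independence, a given choice fits with probability at least
$$p^{-2\ell}\prod_{j=2}^{\ell}\big(p(\ell-j+2)\big)^{-\ell}=p^{-p-\ell}(\ell!)^{-\ell}.$$
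There are $(p!)^2/(\ell!)^\ell$ choices. Using $p!\ge(p/e)^p$ and $\ell!\le e\ell(\ell/e)^\ell$, we obtain
$$\Pr[A\text{ is triangular}]\ge\frac{(p!)^2}{(\ell!)^{2\ell}\,p^{p+\ell}}\ge(ep)^{-2\ell}.$$
So some graph has at least $\binom qp(ep)^{-2\ell}$ triangular sets.

Finally, the binomial distribution with $q$ trials and success probability $\varphi^{-2}$ has its mode at $\lfloor(q+1)\varphi^{-2}\rfloor=p$. Since $1-\varphi^{-2}=\varphi^{-1}$, this gives $\binom qp\varphi^{-p-q}\ge1/(q+1)$. ∎

### 4.2. Application to Rabin, Streett, and KL games

SETH [9] asserts that for every $\theta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\theta)\nu})$.

We also use the Sparsification Lemma [10]. For all $w$ and $\theta>0$ there is an integer $d$ with the following property. In time $2^{\theta\nu}\nu^{O(1)}$, a $w$-CNF formula can be rewritten as a disjunction of at most $2^{\theta\nu}$ $w$-CNF formulas on the same variables, each with at most $d\nu$ clauses.

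As in the reductions of [3, 5], Player 1 will repeatedly test a memoryless strategy of Player 0 that encodes an assignment.

**Theorem 4.3.** *Assume SETH, and let $\beta<\varphi$. No deterministic algorithm decides Rabin games with $k\le n^2$ pairs on bipartite arenas in time $O(\beta^n)$. The same holds for Streett games and for KL games.*

*Proof.* Suppose that such an algorithm exists, with $\beta>1$. Take a graph from Lemma 4.2, and let $s$ be the largest integer such that it has at least $2^s$ triangular sets. As $\ell$ grows, $s/(p+q+1)\ge\log_2\varphi-o(1)$. We can therefore fix the graph and a number $\theta>0$ so that
$$\beta^{p+q+1}\le2^{(1-3\theta)s}.\tag{6}$$
These choices depend only on $\beta$. Fix an injective map $\alpha\mapsto A(\alpha)$ from $\{0,1\}^s$ to the triangular sets.

Let $\psi$ be a $w$-CNF formula with $\nu$ variables and at most $d\nu$ clauses. Split the variables into $L=\lceil\nu/s\rceil$ blocks of size $s$, padding the last block with unused variables. Split the clauses into $L$ groups of at most $ds$ clauses each.

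*The arena.* For each block $j$, take a copy $(P^j,Q^j)$ of the graph, and let $A^j(\alpha)$ be the copy of $A(\alpha)$. Add positions $h$, $r$, and $y_1,\dots,y_L$. Player 1 owns $h$ and all the sets $Q^j$. Player 0 owns the remaining positions.

Besides the edges of the copies, there are edges
$$h\to b\ \ (b\in P^j),\qquad a\to r\ \ (a\in Q^j),\qquad r\to h,\qquad h\to y_i,\qquad y_i\to h.$$
Each $b\in P^j$ has a successor, because a triangular set exists. So this is a bipartite arena, with $n=L(p+q+1)+2$.

*The pairs.* There are two types.

1. For each edge $(b,a)$ of a copy, take the pair
$$\big(\{a\},\ (Pre(a)\setminus\{b\})\cup\{y_1,\dots,y_L\}\big).$$
2. Let $J_i$ be the set of blocks with a variable in group $i$. For each assignment $(\alpha_j)_{j\in J_i}$ that satisfies group $i$, take the pair
$$\Big(\{y_i\},\ \bigcup_{j\in J_i}\big(Q^j\setminus A^j(\alpha_j)\big)\Big).$$

There are at most $L(pq+2^{wds^2})=O(n)$ pairs, so $k\le n^2$ for large $\nu$. We claim that Player 0 wins from $h$ if and only if $\psi$ is satisfiable.

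*Suppose that $(\alpha_1,\dots,\alpha_L)$ satisfies $\psi$.* On $P^j$, Player 0 plays the bijection $f$ that makes $A^j(\alpha_j)$ triangular. If some $y_i$ is visited infinitely often, the pair of type 2 for group $i$ and this assignment is satisfied.

Otherwise $\mathsf{Inf}(\rho)$ meets some $P^j$. Let $b$ be the least element of $\mathsf{Inf}(\rho)\cap P^j$ in the order from Definition 4.1. Then $f(b)\in\mathsf{Inf}(\rho)$, and the other predecessors of $f(b)$ are smaller than $b$. So the pair of type 1 for $(b,f(b))$ is satisfied.

*Suppose that Player 0 wins from $h$.* Let $f$ be a memoryless winning strategy. If distinct $b,b'\in P^j$ had $f(b)=f(b')=a$, Player 1 could alternate between them and obtain $\mathsf{Inf}(\rho)=\{h,b,b',a,r\}$. This set satisfies no pair. Hence $|f(P^j)|=p$ for every $j$.

Fix $i$, and let Player 1 move from $h$ in turn to $y_i$ and to every position of every $P^j$, forever. Only a pair of type 2 for group $i$ can be satisfied. So some assignment $(\alpha_j)_{j\in J_i}$ satisfies group $i$ and has $f(P^j)\subseteq A^j(\alpha_j)$ for all $j\in J_i$.

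Both of these sets have size $p$, so they are equal. Thus $f(P^j)$ determines $\alpha_j$, independently of $i$. The assignments for different groups therefore agree on common blocks, and together they satisfy $\psi$. This proves the claim.

*Running time.* By (6), the assumed algorithm decides the game in time $O(2^{(1-3\theta)\nu})$. With the Sparsification Lemma, this decides $w$-CNF satisfiability in time $O(2^{(1-\theta)\nu})$ for every $w$, contrary to SETH.

The first component of every pair is a singleton, so the game is also a KL game. Exchanging the players gives the statement for Streett games. ∎

### 4.3. Muller games

The last observation explains why Theorem 3.8 restricts the number of colours.

**Proposition 4.4.** *Let $n$ be a positive multiple of $4$. A deterministic algorithm that decides Muller games on bipartite arenas with $n$ positions, and accesses $\mathcal F_0$ through its membership table, reads at least $2^n/n$ entries in the worst case.*

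*Proof.* Let $n=4r$ and $|V_0|=|V_1|=2r$, with all edges between the two sides present. Consider sets $A\cup A'$ with $A\subseteq V_1$ and $A'\subseteq V_0$. Put such a set in $\mathcal F_1$ if $|A|\ne r$, and in $\mathcal F_0$ if $|A|=r\ne|A'|$. The remaining entries form a square matrix, with rows $A$ and columns $A'$ of size $r$.

If some row $A$ lies entirely in $\mathcal F_0$, Player 0 wins by cycling through $A$. Otherwise, choose for each row $A$ a column $A'$ with $A\cup A'\in\mathcal F_1$. Player 1 cycles through the column chosen for the set of the $r$ most recently visited distinct positions of $V_1$. If $|\mathsf{Inf}(\rho)\cap V_1|=r$, that set eventually stabilizes and Player 1 wins. In all other cases Player 1 wins by definition.

An adversary answers $\mathcal F_0$ for each matrix entry, except that it answers $\mathcal F_1$ for the last unread entry of a row. The winner then remains undetermined until the whole matrix has been read. The matrix has $\binom{2r}{r}^2\ge2^{4r}/(4r)=2^n/n$ entries. ∎

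## 5. Conclusion

On bipartite arenas, and assuming SETH, the optimal base for Rabin, Streett, and KL games with polynomially many pairs is the golden ratio. Three questions remain. First, on general arenas the quantity $B$ in Theorem 3.2 can be close to $2^n$, so the optimal base there is only located between $\varphi$ and $2$. Second, for coloured Muller games with a fixed ratio $|C|/n<1$, Theorem 3.8 shows that the base is below $2$ but does not identify it. Third, our algorithms use exponential space, and we do not know whether similar running times are possible in polynomial space.
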